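\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\calclayout
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Em}{\mathbb E_\mu}
\newcommand{\op}{\mathrm{op}}
\newcommand{\NF}{\mathsf N}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[A Sharp Law for the Commutator Hierarchy]
{A Sharp Law for the Commutator Hierarchy\\ in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

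\begin{abstract}
Nystr\"om split the commutator between the backward sensitivity and the weight
covariance of a layer into four sources, and observed numerically that they
largely cancel. We determine the sizes of these sources and the angles between
them. In every hidden-to-hidden layer of a wide network with standard Gaussian
initialization, their Gram matrix converges to an explicit limit. The
convergence is uniform along gradient flow, on bounded time intervals for the
population risk and for all times for the empirical risk. The transported
source is cancelled completely. For equal widths and variances its cosine with
the imbalance source tends to $-1/\sqrt2$, whatever the activation, the data and
the target. The risk approaches its infimum while the commutator stays bounded
away from zero.

We also address the problem of localized damping with a non-collapsing
sensitivity. Consider a smooth network of finite width, trained without
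regularization on $N$ samples, and a layer with more than $2N$ inputs. For
almost every initialization, of any scale, exponential convergence to a
minimizer implies that the limiting sensitivity either is scalar or couples
every pair of singular directions. With weight decay, selected input-layer
defects do decay without collapse, for the logistic loss and linearly
independent inputs.
\end{abstract}

\maketitle

\section{Introduction}

In trained networks the Average Gradient Outer Product (AGOP) $\mathcal S_\ell$
of a layer often resembles the Neural Feature Matrix (NFM)
$\NF_\ell=W_\ell^\top W_\ell$. The Neural Feature Ansatz asserts that one is
proportional to a power of the other \cite{RBPB}. Nystr\"om \cite{Nys} proposed
to measure the resemblance by a commutator. Write $P_\ell=W_\ell W_\ell^\top$ and
$\mathcal S_\ell=W_\ell^\top Q_\ell W_\ell$, where $Q_\ell$ is the averaged
backward sensitivity. Then
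$[\mathcal S_\ell,\NF_\ell]=W_\ell^\top[Q_\ell,P_\ell]W_\ell$, and the main
theorem of that paper \cite[Theorem 4.1]{Nys} is the recursion
\begin{equation}\label{eq:four}
[Q_\ell,P_\ell]
=T_\ell^{\mathrm{tr}}+T_\ell^{\mathrm{imb}}
+T_\ell^{\mathrm{fluc}}+T_\ell^{\mathrm{gate}}.
\end{equation}
The first term carries $[Q_{\ell+1},P_{\ell+1}]$ back by one layer. The others
are produced by the imbalance of adjacent layers, by the dependence of the
sensitivity on the input, and by the gates.

Two questions are left open in \cite{Nys}. The first concerns the terms in
\eqref{eq:four}. They are estimated there only from above, and the estimates
ignore cancellation. Yet in the experiments the quantities
\[
\rho_\ell=\frac{\ip{T_\ell^{\mathrm{tr}}}{T_\ell^{\mathrm{imb}}}_F}
{\|T_\ell^{\mathrm{tr}}\|_F\|T_\ell^{\mathrm{imb}}\|_F},
\qquad
\chi_\ell=\frac{\|[Q_\ell,P_\ell]\|_F}{\sum_\nu\|T_\ell^\nu\|_F}
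\]
are close to $-0.7$ and $0.3$ in the interior layers, for all the depths, widths
and data sets tested. The second question, which \cite[Section 11]{Nys} ranks
first among the remaining problems, is when training damps the off-diagonal
blocks of $Q_\ell$ in the eigenbasis of $P_\ell$ without driving $Q_\ell$ itself
to zero.

We answer the first question by upgrading \eqref{eq:four} to a limit law for all
inner products of its terms. Let the entries of
$W_j\in\R^{m_{j+1}\times m_j}$ have initial variance $s_j/m_j$, let the hidden
widths grow proportionally, and put $\alpha_j=\lim s_j\sqrt{m_{j+1}/m_j}$. Our
main result, Theorem~\ref{thm:main}, implies that along gradient flow, for
$1\le\ell\le L-2$,
\begin{equation}\label{eq:energies}
\begin{aligned}
\|T_\ell^{\mathrm{tr}}\|_F^2&\to2\alpha_{\ell+1}^2\mathsf a,
&\|T_\ell^{\mathrm{imb}}\|_F^2&\to2(\alpha_\ell^2+\alpha_{\ell+1}^2)\mathsf a,\\
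\|T_\ell^{\mathrm{fluc}}\|_F^2&\to2\alpha_\ell^2(\mathsf a-2\mathsf b+\mathsf c),
\qquad
&\|T_\ell^{\mathrm{gate}}\|_F^2&\to4\alpha_\ell^2(\mathsf c-\mathsf e),\\
\|[Q_\ell,P_\ell]\|_F^2&\to2\alpha_\ell^2\mathsf c>0,
&\ip{T_\ell^{\mathrm{tr}}}{[Q_\ell,P_\ell]}_F&\to0.
\end{aligned}
\end{equation}
The constants are explicit integrals over the data distribution, given in
\eqref{eq:constants}. For $1\le\ell\le L-3$ we also obtain
\begin{equation}\label{eq:rho}
\rho_\ell\longrightarrow
-\frac{\alpha_{\ell+1}}{\sqrt{\alpha_\ell^2+\alpha_{\ell+1}^2}}.
\end{equation}
This limit involves neither the activation, nor the data, nor the target. The
last relation in \eqref{eq:energies} shows that the transported commutator,
although comparable in size to $[Q_\ell,P_\ell]$, is asymptotically orthogonal
to it.

To the second question we give a negative answer for smooth overparametrized
networks without regularization, under the Polyak--\L ojasiewicz (PL) inequality
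assumed in the Lyapunov theorems of \cite{Nys}. This result holds at finite
width and does not require the weights to stay near their initial values. The
reason is that some variations of $W_\ell$ change $P_\ell$ but preserve the risk
and $Q_\ell$, and an exponentially convergent flow cannot contract these
directions to a point.

\subsection{Our principal contributions}

\begin{enumerate}
\item At initialization we compute the Gram matrix of the four sources up to an
error $O(m^{-1/2})$ in the width $m$, uniformly in the input dimension and the
data distribution (Theorem~\ref{thm:init}).

\item We prove that its limit persists along training
(Theorem~\ref{thm:main}). No separation of the data, kernel definiteness or
realizability is assumed. We also obtain the limits of the gate, feature-side
and localized energies (Corollary~\ref{cor:levels}).

\item For ReLU networks with equal widths and variances we show that the limit
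of $\chi_\ell$ lies between $0.2$ and $0.352$ for all data, and tends to
$1-1/\sqrt2$ in deep layers (Corollary~\ref{cor:relu}).

\item We show that in sufficiently wide smooth layers the conclusions of
\cite[Theorems 8.1 and 8.2]{Nys} can hold without collapse only for a null set
of initializations (Theorem~\ref{thm:generic} and Corollary~\ref{cor:nogo}). We
give verifiable conditions under which weight decay does produce localized decay
without collapse (Proposition~\ref{prop:decay}).
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:related} describes earlier results and the techniques that we
borrow. Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:init}
and~\ref{sec:train} prove the limit law, first at initialization and then along
training. Section~\ref{sec:damping} treats localized damping, and
Section~\ref{sec:conclusion} lists what remains open.

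\section{Relation to existing work}\label{sec:related}

The closest work is \cite{Nys}, from which we take the decomposition
\eqref{eq:four}, the localized energies and the diagnostics $\rho_\ell$ and
$\chi_\ell$. Cancellation is proved there in examples with two neurons per layer
and is otherwise an experimental finding. The damping hypothesis is verified for
one linear network, in which $Q_\ell\to0$.

The Neural Feature Ansatz is proved in \cite{TMC} for deep linear networks with
balanced initialization or, asymptotically, with weight decay. Nonlinear
counterexamples for particular targets appear in \cite{TMC,BMSB}. In \cite{TVS},
gradient flow is shown not to minimize rank in certain small ReLU networks.
Theorem~\ref{thm:generic} differs from these negative results in that it applies
to every data set and every depth. The reduction of the AGOP-NFM correlation to
the relative position of $Q_\ell$ and $P_\ell$ goes back to \cite{BMA}, where
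free probability is used to study the weight increments at time zero.

Several of our tools are known. The asymptotic independence of weights and gates
at initialization was established by Yang \cite{Y1,Y3}, and the replacement of
weight matrices by independent copies is also used in \cite{CH}. We prove the
quantitative form that we need. That wide networks can be trained with little
motion of the weights is the subject of \cite{JGH,COB}. We count gate changes as
in \cite{ALS}, obtain a PL inequality from the output layer as in \cite{Ng}, and
compare the trajectory with a reference network as in \cite{JT}.

The derivative of the limit map of a flow near a normally attracting manifold of
equilibria is studied in \cite{Fal,LWA}. Lemma~\ref{lem:selection} is an
almost-everywhere substitute that needs no such manifold.
Proposition~\ref{prop:decay} rests on the stationarity relation exploited in
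\cite{BMSB} and on the low-rank effect of weight decay described in \cite{GSGP}.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm of a vector, $\tau(B)$ for the trace of
a square matrix divided by its size, and $u\wedge v=uv^\top-vu^\top$. The space
of all weights carries the Frobenius norm $\|\cdot\|$. Averages over inputs,
drawn independently from a probability measure $\mu$ on $\R^d$, are denoted by
$\Em$. Averages over the initialization are denoted by $\E$.

\subsection{Networks and sources}

Let $m_0=d$, $m_L=1$ and $W_j\in\R^{m_{j+1}\times m_j}$. The network and its
gates are
\[
a_0=x,\quad z_j=W_ja_j,\quad a_{j+1}=\sigma(z_j),\quad
D_j=\operatorname{diag}\sigma'(z_j)\quad(0\le j\le L-2),
\]
with output $F_W=W_{L-1}a_{L-1}$. The backward vectors are $\delta_{L-1}=1$,
$g_j=W_j^\top\delta_j$ and $\delta_j=D_jg_{j+1}$. We set $S_j=g_jg_j^\top$,
$\mathcal S_j=\Em S_j$ and $Q_j=\Em[\delta_j\delta_j^\top]$. The sources in
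\eqref{eq:four} are
\begin{align*}
T_\ell^{\mathrm{tr}}&=\Em\bigl[D_\ell W_{\ell+1}^\top[Q_{\ell+1},P_{\ell+1}]
W_{\ell+1}D_\ell\bigr]
=\Em\bigl[D_\ell[\mathcal S_{\ell+1},\NF_{\ell+1}]D_\ell\bigr],\\
T_\ell^{\mathrm{imb}}&=\Em\bigl[D_\ell[\mathcal S_{\ell+1},
P_\ell-\NF_{\ell+1}]D_\ell\bigr],\\
T_\ell^{\mathrm{fluc}}&=\Em\bigl[D_\ell[S_{\ell+1}-\mathcal S_{\ell+1},
P_\ell]D_\ell\bigr],\\
T_\ell^{\mathrm{gate}}&=\Em\bigl[[D_\ell,P_\ell]S_{\ell+1}D_\ell
+D_\ell S_{\ell+1}[D_\ell,P_\ell]\bigr].
\end{align*}
We work with their partial sums, whose Gram matrix determines that of the
sources:
\[
X_1=T_\ell^{\mathrm{tr}},\quad X_2=X_1+T_\ell^{\mathrm{imb}},\quad
X_3=X_2+T_\ell^{\mathrm{fluc}},\quad
X_4=X_3+T_\ell^{\mathrm{gate}}=[Q_\ell,P_\ell].
\]
Let $u_i$ be orthonormal eigenvectors of $P_\ell$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$. The localized energy with cutoff $k\ge1$ and
buffer $\beta\ge0$ is
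\[
\mathcal G_{Q,\ell}^{(k,\beta)}=\sum_{i\le k,\ j>k+\beta}(u_i^\top Q_\ell u_j)^2.
\]

\subsection{Initialization and limiting kernels}

Sections~\ref{sec:init} and~\ref{sec:train} use the following hypotheses.
\begin{itemize}
\item[(H1)] The activation $\sigma$ is Lipschitz and not constant, and $\sigma'$
is a bounded Borel version of its derivative that is continuous almost
everywhere.
\item[(H2)] The measure $\mu$ has a finite second moment and no atom at the
origin. The risk is $\mathcal R(W)=\frac12\|F_W-f_*\|_{L^2(\mu)}^2$, where
$f_*\in L^2(\mu)$.
\item[(H3)] The depth $L\ge3$ is fixed, and $m_j/m\to\omega_j\in(0,\infty)$ as
$m\to\infty$ for $1\le j\le L-1$. All entries of the initial weights $W^0$ are
independent, and those of $W_j^0$ have law $\mathcal N(0,s_j/m_j)$ with $s_j>0$
fixed.
\end{itemize}
The experiments in \cite{Nys} use ReLU with $s_j=2$.

Put $\Sigma_0(x,y)=s_0\ip xy/d$. Given $\Sigma_j$, let $\zeta_j$ be a centered
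Gaussian process with this covariance, and define
\begin{gather*}
\Sigma_{j+1}(x,y)=s_{j+1}\E[\sigma(\zeta_j(x))\sigma(\zeta_j(y))],\\
K_j(x,y)=\E[\sigma'(\zeta_j(x))\sigma'(\zeta_j(y))],\qquad
p_j(x)=\E[\sigma'(\zeta_j(x))].
\end{gather*}
Set $\Gamma_{L-1}=s_{L-1}$ and $\Gamma_j=s_jK_j\Gamma_{j+1}$, with pointwise
products. Fix a layer $1\le\ell\le L-2$ and abbreviate $K=K_\ell$, $p=p_\ell$ and
$\Gamma=\Gamma_{\ell+1}$. Define
\begin{equation}\label{eq:constants}
\begin{aligned}
\mathsf a&=\Em[K(x,x')^2\Gamma(y,y')^2],\\
\mathsf b&=\Em[K(x,x')^2\Gamma(y,x')^2],\qquad
&\mathsf d&=\Em[p(x)p(x')K(x,x')\Gamma(y,x')^2],\\
\mathsf c&=\Em[K(x,x')^2\Gamma(x,x')^2],
&\mathsf e&=\Em[p(x)p(x')K(x,x')\Gamma(x,x')^2].
\end{aligned}
\end{equation}
With $\alpha_j=s_j\sqrt{\omega_{j+1}/\omega_j}$ for $1\le j\le L-2$ and
$\alpha_{L-1}=0$, let
\begin{equation}\label{eq:gram}
\mathsf G=2\alpha_\ell^2
\begin{pmatrix}
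(\alpha_{\ell+1}/\alpha_\ell)^2\,\mathsf a&0&0&0\\
0&\mathsf a&\mathsf b&\mathsf d\\
0&\mathsf b&\mathsf c&\mathsf e\\
0&\mathsf d&\mathsf e&\mathsf c
\end{pmatrix}.
\end{equation}

\subsection{Gradient flow}

Let $J(W)$ be the operator from weight space to $L^2(\mu)$ given by
$J(W)V=\sum_j\ip{\delta_j}{V_ja_j}$. Backpropagation returns
$G(W)=J(W)^*(F_W-f_*)$. A \emph{trajectory} is a locally absolutely continuous
curve with $W(0)=W^0$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
-\dot W(t)\in\bigcap_{\eta>0}\overline{\operatorname{conv}}
\{G(V):\|V-W(t)\|<\eta\},
\qquad
\frac{d}{dt}\mathcal R(W(t))=-\|\dot W(t)\|^2.
\end{equation}
This includes the trajectories of \cite{Nys}, for which $\dot W=-G(W)$, and it
allows sliding along the kinks of a ReLU network. Uniqueness is not needed. The
component $G_{L-1}$ is continuous, so $\dot W_{L-1}=-G_{L-1}(W)$. By
Cauchy--Schwarz,
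\begin{equation}\label{eq:energy}
\|W(t)-W(s)\|^2\le(t-s)\bigl(\mathcal R(W(s))-\mathcal R(W(t))\bigr),
\qquad s\le t.
\end{equation}
Convergence in probability of a supremum refers to outer probability.

\subsection{Gaussian estimates}

We use three standard facts. Let $V$ be an $n\times n'$ matrix with independent
$\mathcal N(0,s/n')$ entries, where $c=n/n'$ is bounded.
\begin{itemize}
\item[(G1)] For $t>0$,
$\mathbb P\bigl(\|V\|_\op>\sqrt s\,(1+\sqrt c+t)\bigr)\le e^{-n't^2/2}$
\cite{DS}.
\item[(G2)] For a polynomial $\phi$ and $1\le q<\infty$,
\[
\|\phi(V)-\E\phi(V)\|_{L^q}\le C_q\sqrt{s/n'}\,
\bigl\|\|\nabla\phi(V)\|_F\bigr\|_{L^q}
\]
\cite{Pis}.
\item[(G3)] For $i=1,2,3$, the moments $M_i=\E\,\tau((VV^\top)^i)$ equal $s$,
$s^2(1+c)$ and $s^3(1+3c+c^2)$, up to $O(1/n')$. If $c$ has a positive limit,
the spectral distribution of $VV^\top$ converges in probability, and with all
expected moments, to a Marchenko--Pastur law. This law consists of a positive
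density on an interval and an atom of mass $(1-1/c)_+$ at zero \cite{BS}.
\end{itemize}

\section{The source geometry at initialization}\label{sec:init}

We first write each $X_i$ as an average of matrices of rank at most two. Put
$D=D_\ell$, $g=g_{\ell+1}$ and
\[
P^\circ=P_\ell-s_\ell I,\qquad
\NF^\circ=\NF_{\ell+1}-s_{\ell+1}(1+m_{\ell+2}/m_{\ell+1})I.
\]
If $\ell=L-2$, then $X_1=0$ and we set $\NF^\circ=0$ instead. For symmetric $A$
we have $[uu^\top,A]=u\wedge Au$, and this is unchanged when a multiple of $I$ is
added to $A$. Hence, for all weights,
\begin{equation}\label{eq:wedge}
\begin{aligned}
X_1&=\Em[D(x)g(y)\wedge D(x)\NF^\circ g(y)],\\
X_2&=\Em[D(x)g(y)\wedge D(x)P^\circ g(y)],\\
X_3&=\Em[D(x)g(x)\wedge D(x)P^\circ g(x)],\\
X_4&=\Em[D(x)g(x)\wedge P^\circ D(x)g(x)].
\end{aligned}
\end{equation}

In the rest of this section $W=W^0$. Define the finite-width quantities
\[
\widehat K_j(x,y)=\tau(D_j(x)D_j(y)),\quad
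\widehat p_j(x)=\tau(D_j(x)),\quad
\widehat\Gamma_j(x,y)=\ip{g_j(x)}{g_j(y)},
\]
together with $\widehat\alpha_j=s_j\sqrt{m_{j+1}/m_j}$ for $1\le j\le L-2$ and
$\widehat\alpha_{L-1}=0$. Let $\widehat{\mathsf G}$ be the matrix obtained by
using them in \eqref{eq:constants} and \eqref{eq:gram}.

\begin{theorem}\label{thm:init}
Let $\Lambda^{-1}\le m_j/m\le\Lambda$ for $1\le j\le L-1$. For $1\le q<\infty$
and $1\le i,j\le4$,
\[
\bigl\|\ip{X_i}{X_j}_F-\widehat{\mathsf G}_{ij}\bigr\|_{L^q}\le Cm^{-1/2},
\]
where $C$ depends only on $q$, $L$, $\Lambda$, $\sup|\sigma'|$ and
$s_1,\dots,s_{L-1}$.
\end{theorem}

We write $A\simeq B$ if $A-B$ satisfies such a bound for every $q$, uniformly in
the inputs. A \emph{word} is a product of boundedly many gates and matrices
$W_j$, $W_j^\top$ with $1\le j\le L-2$, or a bounded linear combination of such
products. Put $w=W_{L-1}^\top$. Every vector in \eqref{eq:wedge} has the form
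$Mw$ for a word $M$, and so does $\delta_j$ for $j\le L-2$. By (G1), all moments
of $\|M\|_\op$ are bounded. Since $M$ is independent of $w$, each coordinate of
$Mw$ is conditionally Gaussian with variance at most $C\|M\|_\op^2/m$. Therefore
\begin{equation}\label{eq:deloc}
\E\sum_i(Mw)_i^4\le C/m.
\end{equation}

\begin{lemma}\label{lem:local}
Fix four inputs. Let $g,g'$ be values of $g_{\ell+1}$ at these inputs, and let
$B$ be a product of at most two of their gates at layer $\ell$. Then
\begin{gather}
\ip g{Bg'}\simeq\tau(B)\ip g{g'},\qquad\ip g{B\NF^\circ g'}\simeq0,
\label{eq:loc1}\\
\ip{\NF^\circ g}{B\NF^\circ g'}\simeq\widehat\alpha_{\ell+1}^2\tau(B)\ip g{g'}.
\label{eq:loc2}
\end{gather}
If each of $u,u'$ has the form $Bg$ or $B\NF^\circ g$, for some such $B$ and $g$,
and if $f$ is a fixed polynomial, then
\begin{gather}
\ip u{f(P_\ell)u'}\simeq\E[\tau(f(P_\ell))]\ip u{u'},\qquad
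\ip u{P^\circ u'}\simeq0,\label{eq:loc3}\\
\ip{P^\circ u}{BP^\circ u'}\simeq\widehat\alpha_\ell^2\tau(B)\ip u{u'}.
\label{eq:loc4}
\end{gather}
\end{lemma}

\begin{proof}
We first make the weights independent of the gates. For $1\le j\le L-2$, let
$\Pi_j$ project orthogonally onto the span of the four values of $a_j$. With an
independent copy $W'$ of $W$, put
\[
\overline W_j=W_j\Pi_j+W_j'(I-\Pi_j),\qquad
\widetilde W_j=W_j'\Pi_j+W_j(I-\Pi_j).
\]
Given all matrices of smaller index, $\Pi_j$ is fixed and
$(\overline W_j,\widetilde W_j)$ is an orthogonal transform of $(W_j,W_j')$. Its
conditional law is thus that of two independent copies of $W_j$. It follows that
$W_0$, $w$ and all the $\overline W_j$ and $\widetilde W_j$ are independent. On
the four inputs, the forward pass depends only on $W_0$ and the $\overline W_j$.
So the gates are independent of $w$ and the $\widetilde W_j$.

Replace every $W_j$ in a word $M$ by $\widetilde W_j$, keeping the gates, and
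call the result $\widetilde M$. Since $\rank(W_j-\widetilde W_j)\le4$, all
moments of $\|M-\widetilde M\|_F$ are bounded. This matrix is independent of $w$,
so $|(M-\widetilde M)w|\simeq0$. It therefore suffices to prove the lemma after
the replacement, and we drop the tildes.

Let $V=W_{\ell+1}$, and condition on the gates and all other weights. Then
$g=V^\top h$ and $g'=V^\top h'$ with $h,h'$ fixed. For $i,j\in\{0,1\}$,
\[
\ip{\NF_{\ell+1}^ig}{B\NF_{\ell+1}^jg'}
=\ip h{(VV^\top)^iVBV^\top(VV^\top)^jh'}.
\]
The gradient of this expression in $V$ is a sum of at most six matrices of rank
one. By (G1) and (G2), the expression is $\simeq$ its conditional mean.
Invariance of $V$ under right rotations allows us to replace $B$ by $\tau(B)I$ in
that mean. Invariance under left rotations then shows that it equals
$\tau(B)M_{i+j+1}\ip h{h'}$. The case $i=j=0$ gives the first relation in
\eqref{eq:loc1}. For $\ell\le L-3$, put $s=s_{\ell+1}$, $c=m_{\ell+2}/m_{\ell+1}$
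and $\theta=s(1+c)$. By (G3),
\[
M_2-\theta M_1=O(1/m),\qquad
M_3-2\theta M_2+\theta^2M_1=s^2cM_1+O(1/m).
\]
This gives the rest of \eqref{eq:loc1} and \eqref{eq:loc2}, which is trivial for
$\ell=L-2$.

Next condition on the gates and all weights except $W_\ell$. Then $u,u',B$ are
fixed, and (G2) again reduces the claims to conditional means. By rotational
invariance, $\E f(P_\ell)=\E[\tau(f(P_\ell))]I$. The matrix $P^\circ$ is a sum of
$m_\ell$ independent centered terms, one for each column of $W_\ell$, so Wick's
formula gives
\[
\E[P^\circ BP^\circ]=\frac{s_\ell^2}{m_\ell}\bigl((\tr B)I+B\bigr)
=\widehat\alpha_\ell^2\tau(B)I+\frac{s_\ell^2}{m_\ell}B.
\]
These identities prove \eqref{eq:loc3} and \eqref{eq:loc4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Write the integrand of $X_i$ in \eqref{eq:wedge} as $u\wedge v_i$, with inputs
$x,y$, where $y=x$ if $i\ge3$. Write that of $X_j$ as $u'\wedge v_j'$, with
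inputs $x',y'$ and the same convention. We have
\[
\ip{u\wedge v_i}{u'\wedge v_j'}_F
=2\ip u{u'}\ip{v_i}{v_j'}-2\ip u{v_j'}\ip{v_i}{u'}.
\]
All factors have bounded moments, so relations $\simeq$ may be multiplied. The
last product is $\simeq0$ by \eqref{eq:loc1} and \eqref{eq:loc3}. With
$\widehat K=\widehat K_\ell(x,x')$ and
$\widehat\Gamma=\widehat\Gamma_{\ell+1}(y,y')$, Lemma~\ref{lem:local} gives
$\ip u{u'}\simeq\widehat K\widehat\Gamma$ and
\[
\ip{v_i}{v_j'}\simeq
\begin{cases}
\widehat\alpha_{\ell+1}^2\widehat K\widehat\Gamma,&i=j=1,\\
0,&i=1<j,\\
\widehat\alpha_\ell^2\widehat K\widehat\Gamma,&i,j\in\{2,3\}\text{ or }i=j=4,\\
\widehat\alpha_\ell^2\,\widehat p_\ell(x)\widehat p_\ell(x')\widehat\Gamma,
&i\in\{2,3\},\ j=4.
\end{cases}
\]
In the last case, \eqref{eq:loc4} contributes $\tau(D(x))$ and \eqref{eq:loc1}
contributes $\tau(D(x'))$. Integrate over the inputs and apply Minkowski's
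inequality.
\end{proof}

Put $\widehat\Sigma_j(x,y)=s_j\ip{a_j(x)}{a_j(y)}/m_j$. The next lemma is
standard, and we include the argument to cover (H1).

\begin{lemma}\label{lem:kernels}
For $x,y\ne0$, the values of $\widehat\Sigma_j$, $\widehat K_j$, $\widehat p_j$
and, for $j\ge1$, $\widehat\Gamma_j$ converge in every $L^q$ to those of
$\Sigma_j$, $K_j$, $p_j$ and $\Gamma_j$. Hence
$\widehat{\mathsf G}\to\mathsf G$ in probability. Moreover,
$\mathsf a>0$ and $\mathsf c>0$.
\end{lemma}

\begin{proof}
By induction $\Sigma_j(x,x)>0$, and then $K_j(x,x)>0$ because $\sigma$ is not
constant. For $\phi,\psi\in\{1,\sigma,\sigma'\}$, the Gaussian mean
$\E[\phi(\zeta)\psi(\zeta')]$ is continuous at every covariance matrix $A$ with
positive diagonal. To see this, write $(\zeta,\zeta')^\top=A^{1/2}\xi$ with $\xi$
standard and use dominated convergence.

Given the earlier layers, the coordinate pairs of $(z_j(x),z_j(y))$ are
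independent Gaussians with covariance $\widehat\Sigma_j$. Chebyshev's inequality
and induction on $j$ give convergence in probability of $\widehat\Sigma_j$,
$\widehat K_j$ and $\widehat p_j$. Also $\widehat\Gamma_{L-1}=|w|^2\to s_{L-1}$,
and $\widehat\Gamma_j\simeq s_j\widehat K_j\widehat\Gamma_{j+1}$ by
\eqref{eq:loc3} and \eqref{eq:loc1} at layer $j$. By (G1),
$\|\widehat\Sigma_j(x,y)\|_{L^q}\le C(1+|x|)(1+|y|)$, and the other quantities
have bounded moments. This gives convergence in $L^q$ and justifies integration
over the inputs. Finally, $K$ and $\Gamma$ are continuous on
$(\R^d\setminus\{0\})^2$ and positive on its diagonal, so $\mathsf a$ and
$\mathsf c$ are positive.
\end{proof}

\section{The source geometry along training}\label{sec:train}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)--(H3)} and let $1\le\ell\le L-2$. Let $\mathcal I=[0,T]$ for
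any fixed $T<\infty$, or let $\mathcal I=[0,\infty)$ if $\mu$ has finite support.
Then, uniformly over all trajectories,
\[
\sup_{t\in\mathcal I}\ \max_{1\le i,j\le4}
\bigl|\ip{X_i(t)}{X_j(t)}_F-\mathsf G_{ij}\bigr|\longrightarrow0
\]
in probability as $m\to\infty$. In particular, \eqref{eq:energies} holds
uniformly on $\mathcal I$, and so does \eqref{eq:rho} if $\ell\le L-3$. Moreover,
$\mathcal R(W(t))-\inf\mathcal R\to0$ in probability for every $t>0$.
\end{theorem}

We show that the law is stable near $W^0$, and then that trajectories stay there.

\subsection{Stability of the gates and sources}

For a deterministic sequence $0<\varepsilon=\varepsilon_m\to0$, put
\[
\mathcal B_\varepsilon=\{W:\max_j\|W_j-W_j^0\|_\op\le\varepsilon\}.
\]
A superscript $0$ denotes evaluation at $W^0$. Let $\Sigma$ and $\Sigma^W$ be the
integral operators on $L^2(\mu)$ with kernels $\Sigma_{L-1}(x,y)$ and
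$s_{L-1}\ip{a_{L-1}(x)}{a_{L-1}(y)}/m_{L-1}$. Both are of trace class.

\begin{lemma}\label{lem:stability}
Uniformly in $W\in\mathcal B_\varepsilon$, the quantities
\[
\|X_i-X_i^0\|_F,\qquad\|Q_\ell-Q_\ell^0\|_F,\qquad
\Em\,\tau(|D_\ell-D_\ell^0|),\qquad\|\Sigma^W-\Sigma\|_\op
\]
are $\oP(1)$. Also uniformly in $W\in\mathcal B_\varepsilon$,
\begin{equation}\label{eq:linear}
\begin{gathered}
\|J(W)-J^0\|_\op=\oP(\sqrt m),\\
\|F_W-F^0-J^0(W-W^0)\|_{L^2(\mu)}\le\oP(\sqrt m)\|W-W^0\|.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By (G1) we may restrict to the event that $\|W_0^0\|_\op\le C\sqrt m$ and
$\|W_j^0\|_\op\le C$ for $j\ge1$. Induction over the layers gives, on
$\mathcal B_\varepsilon$,
\begin{equation}\label{eq:forward}
|a_j|\le C\sqrt m\,(1+|x|),\qquad
|a_j-a_j^0|+|z_j-z_j^0|\le C\varepsilon\sqrt m\,(1+|x|).
\end{equation}
Together with Lemma~\ref{lem:kernels}, this proves the claim for $\Sigma^W$, even
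in the Hilbert--Schmidt norm.

Let $\operatorname{osc}_\varepsilon(z)$ be the oscillation of $\sigma'$ on
$(z-\sqrt\varepsilon,z+\sqrt\varepsilon)$. By \eqref{eq:forward}, the fraction of
coordinates of $z_j(x)$ that move by $\sqrt\varepsilon$ or more is at most
$C\varepsilon(1+|x|)^2$. Thus, on all of $\mathcal B_\varepsilon$,
\begin{equation}\label{eq:gates}
\tau(|D_j(x)-D_j^0(x)|)\le\eta_j(x):=
\frac1{m_{j+1}}\sum_i\operatorname{osc}_\varepsilon(z_{j,i}^0(x))
+C\min\{1,\varepsilon(1+|x|)^2\}.
\end{equation}
The same bound holds with $D_j$ replaced by the secant gate
\[
\overline D_j=\int_0^1\operatorname{diag}\sigma'
\bigl(z_j^0+u(z_j-z_j^0)\bigr)\,du.
\]
By (H1), $\operatorname{osc}_\varepsilon\to0$ boundedly and almost everywhere.
For $x\ne0$, the variable $z_{j,i}^0(x)$ is conditionally Gaussian, and its
conditional variance tends in probability to $\Sigma_j(x,x)>0$. Its law therefore
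converges in total variation to a nondegenerate Gaussian law. Hence
$\E\eta_j(x)\to0$.

If $v=M^0w^0$ for a word $M$, then Cauchy--Schwarz gives
\[
|(D_j(x)-D_j^0(x))v|^2\le C\eta_j(x)^{1/2}\Bigl(m\sum_iv_i^4\Bigr)^{1/2}.
\]
The right side does not depend on $W$, and its mean tends to zero by
\eqref{eq:deloc}. Now expand $Mw-M^0w^0$ by changing one factor at a time, with
new factors on the left and initial factors on the right. A change of weight
contributes $O(\varepsilon)$, and a change of gate is controlled by the last
estimate. So, for fixed nonzero inputs,
$\sup_{\mathcal B_\varepsilon}|Mw-M^0w^0|$ has a uniformly bounded measurable
majorant whose mean tends to zero. The same holds if $M$ is formed with secant
gates. Dominated convergence in \eqref{eq:wedge} and in the definition of
$Q_\ell$ proves the claims for $X_i$ and $Q_\ell$.

Finally, let $\overline\delta_j$ be the backward vectors formed with the weights
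$W$ and the gates $\overline D_j$. We have
$a_{j+1}-a_{j+1}^0=\overline D_j(z_j-z_j^0)$ and
$z_j-z_j^0=W_j(a_j-a_j^0)+(W_j-W_j^0)a_j^0$. It follows that
\[
F_W-F^0=\sum_j\ip{\overline\delta_j}{(W_j-W_j^0)a_j^0}.
\]
By the preceding paragraph and (H2),
$\Em[(1+|x|)^2(|\delta_j-\delta_j^0|^2+|\overline\delta_j-\delta_j^0|^2)]$ is
$\oP(1)$ uniformly. With \eqref{eq:forward}, this proves \eqref{eq:linear}.
\end{proof}

\subsection{Motion of the weights}

The following observation replaces the usual assumption that a limiting kernel is
positive definite. Let $\mathcal H=(\ker\Sigma)^\perp\subset L^2(\mu)$.

\begin{lemma}\label{lem:range}
For all widths and all weights, $F_W$ and the coordinates of $a_{L-1}$ belong to
$\mathcal H$.
\end{lemma}

\begin{proof}
Let $\mathcal H_j$ be the orthogonal complement of the null space of the integral
operator $\Sigma_j$. The process $\zeta_j$ is a centered Gaussian element of
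$L^2(\mu)$ with this covariance operator. The support of such an element is the
closure of the range of its covariance \cite{Bog}, which is $\mathcal H_j$. If
$r\in\ker\Sigma_{j+1}$, then
\[
0=\ip r{\Sigma_{j+1}r}=s_{j+1}\E\ip r{\sigma(\zeta_j)}^2.
\]
Since $f\mapsto\sigma(f)$ is continuous on $L^2(\mu)$, we get $r\perp\sigma(f)$
for every $f\in\mathcal H_j$. Thus $\sigma$ maps $\mathcal H_j$ into
$\mathcal H_{j+1}$. The space $\mathcal H_0$ contains the linear functions, and
the lemma follows by induction.
\end{proof}

Let $f^\dagger$ be the orthogonal projection of $f_*$ onto $\mathcal H$, and put
$r_W=F_W-f^\dagger\in\mathcal H$. Then $\mathcal R(W)-\frac12\|r_W\|^2$ is
constant. Here and below, norms of functions are taken in $L^2(\mu)$.

\begin{proposition}\label{prop:motion}
Uniformly over trajectories, $\sup_{t\in\mathcal I}\|W(t)-W^0\|=\oP(1)$, and
$\|r_{W(t_m)}\|=\oP(1)$ for $t_m=m^{-1/2}$.
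\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:stability} with $\varepsilon=m^{-1/4}$. Given the hidden
layers, $F^0$ is centered with covariance $\Sigma^{W^0}$. Hence $\|r^0\|$ and
$\mathcal R(W^0)$ are $\OP(1)$.

Fix $\eta>0$, and put $\phi=(\Sigma+\eta)^{-1}r^0$ and
$A_\eta=\eta(\Sigma+\eta)^{-1}$. Let $V$ agree with $W^0$, except that
\[
V_{L-1}=W_{L-1}^0-\frac{s_{L-1}}{m_{L-1}}\Em[\phi\,a_{L-1}^0]^\top.
\]
Then $m\|V-W^0\|^2=\OP(1)$ and
$r_V=r^0-\Sigma^{W^0}\phi=A_\eta r^0+\oP(1)$. By Lemma~\ref{lem:kernels},
$\E\Sigma^{W^0}\to\Sigma$ in the Hilbert--Schmidt norm, and the traces converge.
Since $I-A_\eta^2$ is Hilbert--Schmidt,
\begin{equation}\label{eq:ridge}
\E\|A_\eta r^0\|^2\longrightarrow\|A_\eta f^\dagger\|^2+\tr(A_\eta^2\Sigma).
\end{equation}
The right side tends to zero with $\eta$, because $f^\dagger\in\mathcal H$.

Fix also $\theta>0$. For $t\le\theta/m$, \eqref{eq:energy} gives
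$\|W(t)-W^0\|=\OP(m^{-1/2})$. By \eqref{eq:flow} and \eqref{eq:linear}, uniformly
for almost all such $t$,
\[
-\dot W=(J^0)^*(F_W-f_*)+\oP(\sqrt m),\qquad J^0(W-V)=F_W-F_V+\oP(1).
\]
By convexity of the squared loss,
\[
\frac12\frac d{dt}\|W-V\|^2=-\ip{F_W-f_*}{F_W-F_V}+\oP(1)
\le\mathcal R(V)-\mathcal R(W)+\oP(1).
\]
Integrate over $[0,\theta/m]$. The risk is nonincreasing and $t_m\ge\theta/m$ for
large $m$, so
\[
\|r_{W(t_m)}\|^2\le\|A_\eta r^0\|^2+\theta^{-1}m\|V-W^0\|^2+\oP(1).
\]
Choose $\eta$ small by \eqref{eq:ridge}, then $\theta$ large, and let
$m\to\infty$. This proves $\|r_{W(t_m)}\|=\oP(1)$. Two applications of
\eqref{eq:energy} now give
\[
\sup_{t\le T}\|W(t)-W^0\|\le\sqrt{t_m\mathcal R(W^0)}
+\sqrt T\,\|r_{W(t_m)}\|=\oP(1).
\]

If $\mu$ has finite support, then $\mathcal H$ is finite-dimensional and $\Sigma$
is bounded below on it. By Lemmas~\ref{lem:stability} and~\ref{lem:range}, there
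is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:PL}
\|G_{L-1}(W)\|_F^2=\frac{m_{L-1}}{s_{L-1}}\ip{r_W}{\Sigma^Wr_W}
\ge c^2m\|r_W\|^2\qquad\text{on }\mathcal B_\varepsilon.
\end{equation}
While the trajectory is in $\mathcal B_\varepsilon$ and $r_W\ne0$, it follows
that $\frac d{dt}\|r_W\|\le-c\sqrt m\,\|\dot W\|$. If $r_W$ reaches zero, the
trajectory stops by \eqref{eq:energy}. Its length up to the first exit from
$\mathcal B_\varepsilon$ is thus at most $\|r^0\|/(c\sqrt m)$. With probability
tending to one this is less than $\varepsilon$, and there is no exit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:motion}, there is a deterministic $\varepsilon_m\to0$
such that, with probability tending to one, all trajectories lie in
$\mathcal B_{\varepsilon_m}$ for $t\in\mathcal I$. Lemma~\ref{lem:stability},
Theorem~\ref{thm:init} and Lemma~\ref{lem:kernels} give the convergence to
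$\mathsf G$. The sources are $X_1$, $X_2-X_1$, $X_3-X_2$ and $X_4-X_3$, which
gives \eqref{eq:energies}. Also
$\ip{T_\ell^{\mathrm{tr}}}{T_\ell^{\mathrm{imb}}}_F\to-2\alpha_{\ell+1}^2\mathsf a$,
and \eqref{eq:rho} follows since $\mathsf a>0$. Finally,
$\mathcal R(W(t))-\inf\mathcal R\le\frac12\|r_{W(t_m)}\|^2$ for $t\ge t_m$.
\end{proof}

\subsection{The other alignment levels}

\begin{corollary}\label{cor:levels}
In the setting of Theorem~\ref{thm:main}, let $n=m_{\ell+1}$. Suppose that
$k/n\to\kappa$ and $(k+\beta)/n\to\kappa'$, where
$0<\kappa\le\kappa'<\min\{1,\omega_\ell/\omega_{\ell+1}\}$. Then, in probability
and uniformly on $\mathcal I$,
\begin{gather*}
\|Q_\ell\|_F^2\to\mathsf c,\qquad
\mathcal G_{Q,\ell}^{(k,\beta)}\to\kappa(1-\kappa')\mathsf c,\qquad
\frac{\|[\mathcal S_\ell,\NF_\ell]\|_F^2}{\|\mathcal S_\ell\|_F^2}
\to2\alpha_\ell^2,\\
\frac1n\Em\|[D_\ell,P_\ell]\|_F^2\to2\alpha_\ell^2\,\Em[K(x,x)-p(x)^2].
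\end{gather*}
\end{corollary}

\begin{proof}
Let $\varrho$ be the measure with mass $(u_i^\top Q_\ell u_j)^2$ at
$(\lambda_i,\lambda_j)$, and let $\nu$ be the limiting spectral law of
$P_\ell^0$. For polynomials $f,h$,
\begin{align*}
\int f\otimes h\,d\varrho&=\tr\bigl(f(P_\ell)Q_\ell h(P_\ell)Q_\ell\bigr)\\
&=\Em\bigl[\ip{\delta_\ell(x)}{f(P_\ell)\delta_\ell(y)}
\ip{\delta_\ell(x)}{h(P_\ell)\delta_\ell(y)}\bigr].
\end{align*}
At $W^0$ this tends to $\mathsf c\int f\,d\nu\int h\,d\nu$, by
Lemmas~\ref{lem:local} and~\ref{lem:kernels}. By Lemma~\ref{lem:stability} the
convergence is uniform on $\mathcal B_\varepsilon$. The supports are bounded by
(G1), so $\varrho\to\mathsf c\,\nu\otimes\nu$ weakly. By (G3) and Weyl's
inequality, the eigenvalues at the two cutoffs tend to the upper quantiles of
$\nu$ of orders $\kappa$ and $\kappa'$, which are not atoms. This gives the first
two limits. The numerator and denominator in the third are the
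$\varrho$-integrals of $\lambda\lambda'(\lambda-\lambda')^2$ and
$\lambda\lambda'$. Their ratio has the same limit as $2(M_1M_3-M_2^2)/M_1^2$,
with the moments of $P_\ell^0$, and this limit is $2\alpha_\ell^2$.

For the gate energy, \eqref{eq:gates} shows that passing from
$W\in\mathcal B_\varepsilon$ to $W^0$ changes
$(\Em\|[D_\ell,P_\ell]\|_F^2)^{1/2}$ by $\oP(\sqrt m)$. For fixed $x$, the
replacement in the proof of Lemma~\ref{lem:local} changes $\|[D,P_\ell]\|_F$ by
$O(1)$ in $L^2$. After it,
$\|[D,P_\ell]\|_F^2=\sum_{i\ne j}(D_{ii}-D_{jj})^2(P_\ell)_{ij}^2$ has
conditional mean $2n\widehat\alpha_\ell^2(\tau(D^2)-\tau(D)^2)$, and bounded
conditional variance by (G2). Lemma~\ref{lem:kernels} completes the proof.
\end{proof}

Thus each such spectral block carries a share of $\|Q_\ell\|_F^2$ equal to its
share of the matrix entries. There is no selective alignment at this resolution.

\subsection{ReLU networks}

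\begin{corollary}\label{cor:relu}
Let $\sigma$ be ReLU, $1\le\ell\le L-3$ and $\alpha_\ell=\alpha_{\ell+1}$. The
limit $\chi_\ell^\infty$ of $\chi_\ell$ in Theorem~\ref{thm:main} satisfies
$0.2<\chi_\ell^\infty<0.352$. As $\ell\to\infty$, uniformly in $\mu$, $d$ and
$L$, we have $\chi_\ell^\infty\to1-1/\sqrt2$, and the four limiting source
energies approach the proportions $1:2:0:1$.
\end{corollary}

\begin{proof}
By \eqref{eq:energies},
\begin{equation}\label{eq:chi}
\frac{\sqrt{\mathsf c}}{\chi_\ell^\infty}
=(1+\sqrt2)\sqrt{\mathsf a}+\sqrt{\mathsf a-2\mathsf b+\mathsf c}
+\sqrt{2\mathsf c-2\mathsf e}.
\end{equation}
Here $p=1/2$. The arc-cosine formulas \cite{CS} give
$K_j(x,y)=\psi(\varphi^{\circ j}(t))$, where $t=\ip xy/(|x||y|)$ and
\[
\psi(t)=\frac14+\frac{\arcsin t}{2\pi},\qquad
\varphi(t)=\frac1\pi+2\int_0^t\psi(u)\,du.
\]
Both functions are nondecreasing on $[-1,1]$ and have nonnegative Taylor
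coefficients, with $\varphi(1)=1$ and $\psi(1)=1/2$. Since
$\Em[t^i]=|\Em[(x/|x|)^{\otimes i}]|^2\ge0$, we get
$\Em K\ge\psi(1/\pi)>0.3$. The kernels $K^2$ and $\Gamma^2$ are nondecreasing in
$t$, so Chebyshev's association inequality gives $\mathsf a\le\mathsf c$. Also
$\mathsf b\ge0$, and $K\le1/2$ gives $\mathsf e\ge\mathsf c/2$. Hence
$1/\chi_\ell^\infty\le2+2\sqrt2<5$.

For the opposite bound, put $\xi=(\Em[\Gamma^2]/\mathsf c)^{1/2}\ge2$. Then
$1\ge\sqrt{\mathsf a/\mathsf c}\ge0.3\,\xi$, and Cauchy--Schwarz gives
$\mathsf e\le\xi\mathsf c/4$. Since $\mathsf G$ is a limit of Gram matrices,
$\mathsf b^2\le\mathsf a\mathsf c$. The middle term in \eqref{eq:chi} is
therefore at least $\sqrt{\mathsf c}-\sqrt{\mathsf a}$, and
\[
1/\chi_\ell^\infty\ge1+0.3\sqrt2\,\xi+\sqrt{2-\xi/2},\qquad2\le\xi\le10/3.
\]
The right side is concave and exceeds $2.848$ at both endpoints. This gives
$\chi_\ell^\infty<0.352$.

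Finally, $\varphi(t)>t$ for $t<1$, so
$K_\ell\ge\psi(\varphi^{\circ\ell}(-1))\to1/2$. Consequently
$\mathsf a/\mathsf c\to1$, $\mathsf b/\mathsf c\to1$ and
$\mathsf e/\mathsf c\to1/2$, uniformly.
\end{proof}

\begin{remark}
The experiments in \cite[Section 10]{Nys} use gradient descent at widths $16$ to
$64$, so Theorem~\ref{thm:main} does not apply to them literally. The reported
values are nevertheless close to our limits. The rescaling
$(W_1,W_2)\mapsto(cW_1,c^{-1}W_2)$ used there amounts to $s_1=2c^2$ and
$s_2=2c^{-2}$, for which \eqref{eq:rho} gives $-(1+c^8)^{-1/2}$.
\begin{center}
\begin{tabular}{l|c|c}
quantity&reported in \cite{Nys}&limit\\ \hline
$\rho_1$, $c=1/2$&$-0.997$&$-0.998$\\
$\rho_1$, $c=1$&$-0.704$&$-0.707$\\
$\rho_1$, $c=2$&$-0.091$&$-0.062$\\
imbalance share over transport share, $c=1$&$2.04$&$2$\\
interior $\chi_\ell$, no rescaling&$0.270$ to $0.352$&in $(0.2,0.352)$\\
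normalized gate energy, $\ell\ge1$, width $32$&$0.236$ to $0.242$&$0.25$
\end{tabular}
\end{center}
\end{remark}

\section{Localized damping at finite width}\label{sec:damping}

We now drop (H1)--(H3). The widths are fixed, $L\ge2$, and $\mu$ is uniform on
$x_1,\dots,x_N$. The risk is $\mathcal R(W)=N^{-1}\sum_i\mathcal L_i(F_W(x_i))$,
where $\sigma$ and the losses $\mathcal L_i\ge0$ are of class $C^3$. The gradient
flow $\phi_t$ exists for all $t\ge0$, by \eqref{eq:energy}.

Call an initial point \emph{regular} if its trajectory converges exponentially
fast to a local minimizer $W^\infty$ of $\mathcal R$. The Hessian at $W^\infty$
may be degenerate in any way.

\begin{theorem}\label{thm:generic}
Let $0\le\ell\le L-2$. For every regular initial point outside a Lebesgue null
set, either $Q_\ell(W^\infty)$ is a multiple of the identity, or the following
statements hold at $W^\infty$.
\begin{enumerate}
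\item If $m_\ell>N$, then $[Q_\ell,P_\ell]\ne0$.
\item If $m_\ell>2N$, then $r_\ell:=\rank W_\ell\ge\min\{m_{\ell+1},m_\ell-N\}$,
the positive eigenvalues of $P_\ell$ are simple, and
\[
u_i^\top Q_\ell u_j\ne0\qquad\text{for all }1\le i<j\le r_\ell.
\]
In particular, $[\mathcal S_\ell,\NF_\ell]\ne0$.
\end{enumerate}
\end{theorem}

\subsection{The limit map of a gradient flow}

The first lemma holds for any nonnegative $C^3$ function $\mathcal R$ on a
Euclidean space. Write $\Phi(w)=\lim_{t\to\infty}\phi_t(w)$.

\begin{lemma}\label{lem:selection}
Let $A$ be a set of regular initial points. Let $\Psi$ be a $C^1$ function on an
open set containing $\Phi(A)$, with $\Psi=0$ on $\Phi(A)$. Then, for all $w\in A$
outside a null set,
\[
\nabla\Psi(\Phi(w))\perp\ker\nabla^2\mathcal R(\Phi(w)).
\]
\end{lemma}

\begin{proof}
Splitting $A$ into countably many parts, we may assume that
$|\phi_t(w)-\Phi(w)|\le Ce^{-2ct}$ on $A$, with fixed $C,c>0$. Lebesgue's density
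theorem holds for arbitrary sets if density is computed with outer measure. It
thus suffices to consider a density point $w\in A$.

Put $H(t)=\nabla^2\mathcal R(\phi_t(w))$ and $H=\nabla^2\mathcal R(\Phi(w))$.
Then $H\succeq0$ and $H(t)=H+O(e^{-2ct})$. So the propagator $U(t,s)$ of
$\dot\xi=-H(t)\xi$ is bounded for $t\ge s\ge0$. For $v\in\ker H$,
\begin{equation}\label{eq:neutral}
v-U(t,s)v=\int_s^tU(t,u)H(u)v\,du=O(e^{-2cs}).
\end{equation}

Fix a vector $\xi$, let $t\to\infty$ and put $\epsilon=e^{-ct}$. Since $w$ is a
density point, there are $w'\in A$ with $w'=w+\epsilon\xi+o(\epsilon)$. As long
as $y(u)=\phi_u(w')-\phi_u(w)$ has norm at most one,
\[
y(u)=U(u,0)y(0)+O\Bigl(\int_0^u|y(s)|^2\,ds\Bigr).
\]
Since $t\epsilon\to0$, a continuity argument gives $y=O(\epsilon)$ on $[0,t]$.
Therefore $y(t)=\epsilon U(t,0)\xi+o(\epsilon)$. At time $t$ both trajectories
are within $C\epsilon^2$ of their limits, so
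\[
\Phi(w')-\Phi(w)=\epsilon U(t,0)\xi+o(\epsilon).
\]
The function $\Psi$ vanishes at both limits. With $\eta=\nabla\Psi(\Phi(w))$, we
conclude that $\ip\eta{U(t,0)\xi}\to0$ for every fixed $\xi$. Taking
$\xi=U(s,0)^{-1}v$ and using \eqref{eq:neutral} gives $\ip\eta v=O(e^{-2cs})$.
Let $s\to\infty$.
\end{proof}

Let $\Pi$ project orthogonally onto the span of
$a_\ell(x_1),\dots,a_\ell(x_N)$. The \emph{fibre} through $W$ is the affine space
obtained by replacing $W_\ell$ with $W_\ell+Y(I-\Pi)$, where $Y$ is arbitrary.
All preactivations on the sample are constant on the fibre, and hence so are
$\mathcal R$ and $Q_\ell$. The covariance takes exactly the values
\begin{equation}\label{eq:fibre}
P_\ell=P_*+ZZ^\top,\qquad Z\in\R^{n\times r},
\end{equation}
where $P_*=W_\ell\Pi W_\ell^\top$, $n=m_{\ell+1}$ and
$r=m_\ell-\rank\Pi\ge m_\ell-N$.

\begin{lemma}\label{lem:fibre}
Let $\Psi$ be a polynomial in the entries of two $n\times n$ matrices. For every
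regular initial point outside a null set, if $\Psi(P_\ell,Q_\ell)$ vanishes at
$W^\infty$, then it vanishes on the whole fibre through $W^\infty$.
\end{lemma}

\begin{proof}
Splitting into finitely many cases, fix a set $S$ of indices such that
$a_\ell(x_i)$, $i\in S$, is a basis of $\Ran\Pi$ at $W^\infty$. On the open set
of weights where these vectors are independent, the projector $\Pi_S$ onto their
span is $C^1$. On this set, put $W_Y=W_\ell+Y(I-\Pi_S)$ and expand in monomials,
\[
\Psi\bigl(W_YW_Y^\top,Q_\ell(W)\bigr)=\sum_\gamma c_\gamma(W)Y^\gamma.
\]
The finitely many coefficients $c_\gamma$ are $C^1$.

Both $\Pi_S$ and $Q_\ell$ are constant on the fibre through $W^\infty$. Hence,
for a matrix unit $E_{ab}$, the derivative of $c_\gamma$ at $W^\infty$ in the
direction $E_{ab}(I-\Pi_S)$ is $(\gamma_{ab}+1)c_{\gamma+E_{ab}}(W^\infty)$. This
direction lies in the kernel of the Hessian, because the Hessian is positive
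semidefinite and $\mathcal R$ is constant on the fibre. Apply
Lemma~\ref{lem:selection} to each $c_\gamma$. Outside a null set,
$c_\gamma(W^\infty)=0$ implies $c_{\gamma+E_{ab}}(W^\infty)=0$ for all
$\gamma,a,b$. If $c_0(W^\infty)=0$, all coefficients vanish by induction.
\end{proof}

\subsection{Generic geometry of a fibre}

\begin{lemma}\label{lem:count}
Let $P_*\succeq0$ and $Q$ be symmetric $n\times n$ matrices, with $Q$ not a
multiple of $I$, and let $r\ge\max\{2,\rank P_*\}$. For almost every
$Z\in\R^{n\times r}$, any two orthonormal eigenvectors $u,u'$ of
$P=P_*+ZZ^\top$ with positive eigenvalues satisfy $u^\top Qu'\ne0$. For such $Z$,
the positive eigenvalues of $P$ are simple.
\end{lemma}

\begin{proof}
We use the fact that the union of a semialgebraic family of sets of codimension
at least $a$, indexed by a set of dimension less than $a$, has positive
codimension \cite{BCR}.

Since $r\ge\rank P_*$, we may assume that $Z^\top$ is injective on $\Ran P_*$.
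Then $Z^\top$ annihilates no eigenvector of $P$ with positive eigenvalue, since
such a vector would lie in $\Ran P_*$. Suppose that $u^\top Qu'=0$, where $u,u'$
have eigenvalues $\lambda,\lambda'>0$. Put $U=[u,u']$ and $E=\Ran U$. The matrix
$Z^\top U$ has rank one or two.

Assume that the rank is two. The orthonormal pairs with $u^\top Qu'=0$ form a set
of dimension at most $2n-4$. Indeed, $u'$ satisfies two independent linear
conditions unless $u$ is an eigenvector of $Q$, and the unit eigenvectors of $Q$
form a set of dimension at most $n-2$. So $(u,u',\lambda,\lambda')$ ranges over a
set of dimension at most $2n-2$. These parameters determine
$ZZ^\top U=PU-P_*U$. The differential of $Z\mapsto ZZ^\top U$ is
$Y\mapsto YZ^\top U+ZY^\top U$. Matrices $Y$ with $U^\top Y=0$ produce every
$n\times2$ matrix with columns in $E^\perp$. Multiplying the image by $U^\top$
produces every symmetric $2\times2$ matrix. The differential thus has rank at
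least $2(n-2)+3=2n-1$. For fixed parameters, $Z$ lies in a set of codimension at
least $2n-1$, so this case occurs only on a null set.

Assume that the rank is one. Choose an orthonormal basis $y,y'$ of $E$ with
$Z^\top y=0$ and $b=Z^\top y'\ne0$. Then $P_*y=Py\in E$ is not parallel to $y$,
so $y$ determines $y'$ up to sign. Also $Py'=\ip{P_*y}{y'}y+\vartheta y'$ for
some $\vartheta\in\R$. Thus $(y,y',\vartheta)$ ranges over a set of dimension at
most $n$ and determines $ZZ^\top y'$. The condition $Z^\top y=0$ defines a
subspace of codimension $r$. On it, the differential of $Z\mapsto ZZ^\top y'$
sends $hb^\top$, for $h\perp y$, to $|b|^2h+\ip h{y'}Zb$. The $y'$-component of
this vector is $2|b|^2\ip h{y'}$, so the map is injective in $h$ and the rank is
at least $n-1$. The total codimension is at least $r+n-1>n$, so this case too
occurs only on a null set.

Finally, a multiple eigenspace contains two orthonormal vectors with
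$u^\top Qu'=0$, namely eigenvectors of the compression of $Q$ to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Assume that $Q=Q_\ell(W^\infty)$ is not a multiple of $I$, so that $n\ge2$. If
$m_\ell>N$, then $r\ge1$ in \eqref{eq:fibre}. Since $Q$ does not commute with
every $zz^\top$, the polynomial $\|[Q,P]\|_F^2$ does not vanish identically on
the fibre. Lemma~\ref{lem:fibre} gives (1).

For $2\le q\le n$, let $\Psi_q(P,Q)$ be the Gram determinant of the matrices
$P^aQP^b-P^bQP^a$ with $1\le a<b\le q$. If $\rank P\le q$, then
\[
P^aQP^b-P^bQP^a=\sum_{i<j\le q}
(\lambda_i^a\lambda_j^b-\lambda_i^b\lambda_j^a)(u_i^\top Qu_j)\,u_i\wedge u_j.
\]
The matrices $u_i\wedge u_j$ are linearly independent. The first factors form the
second exterior power of the matrix $(\lambda_i^a)_{1\le i,a\le q}$, which is
invertible exactly when $\lambda_1,\dots,\lambda_q$ are nonzero and distinct.
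Hence $\Psi_q\ne0$ if and only if these eigenvalues are nonzero and distinct and
$u_i^\top Qu_j\ne0$ for all $i<j\le q$.

Discard the null sets of Lemma~\ref{lem:fibre} for $\Psi_2,\dots,\Psi_n$. If
$m_\ell>2N$, then $r>N\ge\rank P_*$. Let $q\ge\min\{n,r\}\ge2$ be the largest
rank of $P_\ell$ on the fibre through $W^\infty$. It is attained for almost every
$Z$, so Lemma~\ref{lem:count} shows that $\Psi_q$ does not vanish identically on
the fibre. Therefore $\Psi_q\ne0$ at $W^\infty$. This gives $r_\ell=q$ and the
claims about eigenvalues and eigenvectors. In the right singular vectors of
$W_\ell$, the $(1,2)$ entry of $[\mathcal S_\ell,\NF_\ell]$ is
$(\lambda_2-\lambda_1)\sqrt{\lambda_1\lambda_2}\,u_1^\top Qu_2\ne0$.
\end{proof}

\begin{corollary}\label{cor:nogo}
Let $m_\ell>2N$, $m_{\ell+1}>N$ and
$1\le k\le k+\beta<\min\{m_{\ell+1},m_\ell-N\}$. Outside a null set of initial
points, the following holds. If the trajectory satisfies the PL inequality
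$\|\nabla\mathcal R\|^2\ge2c(\mathcal R-\inf\mathcal R)$ for some $c>0$, then
either $Q_\ell(t)\to0$ or $\mathcal G_{Q,\ell}^{(k,\beta)}(t)$ has a positive
limit.
\end{corollary}

\begin{proof}
Put $\mathcal E=\mathcal R-\inf\mathcal R$. The PL inequality gives
$\mathcal E(t)\le e^{-2ct}\mathcal E(0)$, and
$-\frac d{dt}\sqrt{\mathcal E}\ge\sqrt{c/2}\,\|\dot W\|$ while $\mathcal E>0$. So
the initial point is regular. Since $\rank Q_\ell\le N<m_{\ell+1}$, the matrix
$Q_\ell(W^\infty)$ is a multiple of $I$ only if it is zero. Otherwise
Theorem~\ref{thm:generic}(2) applies. Both spectral gaps at the cutoffs are then
open at $W^\infty$, so the energy is continuous there. Its value is at least
$(u_1^\top Q_\ell u_{r_\ell})^2>0$.
\end{proof}

\begin{remark}
Theorems 8.1 and 8.2 of \cite{Nys} assume this PL inequality, together with a
geometric error bound or a damping estimate, and conclude that
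$\mathcal G_{Q,\ell}^{(k,\beta)}\to0$. In the range of
Corollary~\ref{cor:nogo}, either set of hypotheses therefore forces $Q_\ell\to0$,
except on a null set. The corollary is not vacuous. For a $C^3$ activation under
(H1)--(H3), the PL inequality holds by \eqref{eq:PL} and $Q_\ell$ stays away from
zero by Corollary~\ref{cor:levels}, with probability tending to one.
\end{remark}

\subsection{Localized decay under weight decay}

A norm penalty is not constant on fibres, so the obstruction above disappears.
Put $\mathcal R_\lambda=\mathcal R+\frac\lambda2\|W\|^2$ with $\lambda>0$.

\begin{proposition}\label{prop:decay}
Let $x_1,\dots,x_N$ be linearly independent, let $\sigma(0)=0$, and let
$\mathcal L_i(F)=\log(1+e^{-y_iF})$ with $y_i=\pm1$. Suppose that
$N\le k+\beta<m_1$. Along every gradient-flow trajectory of $\mathcal R_\lambda$,
and for every choice of ordered eigenbasis,
\[
\mathcal G_{Q,0}^{(k,\beta)}(t)\le C\|\nabla\mathcal R_\lambda(W(t))\|^2
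\longrightarrow0,
\]
with $C$ independent of $t$. If $\mathcal R_\lambda(W(t))<\log2$ at some time,
then $\liminf_{t\to\infty}\|Q_0(t)\|_F>0$.
\end{proposition}

\begin{proof}
The trajectory is bounded because $\mathcal R_\lambda$ is coercive. Hence
$\|\nabla\mathcal R_\lambda\|^2$ is integrable and uniformly continuous in time,
and it tends to zero. The numbers $e_i=\mathcal L_i'(F_W(x_i))$ stay away from
zero. Since $G_0=\nabla_{W_0}\mathcal R=N^{-1}\sum_ie_i\delta_0(x_i)x_i^\top$ and
the inputs are independent, $G_0G_0^\top\succeq\gamma Q_0$ for a fixed
$\gamma>0$.

Let $\Pi^\perp$ project onto the span of the $u_j$ with $j>k+\beta$, and put
$E=G_0+\lambda W_0=\nabla_{W_0}\mathcal R_\lambda$. Since $\rank G_0\le k+\beta$,
the Eckart--Young theorem gives $\lambda\|\Pi^\perp W_0\|_F\le\|E\|_F$. Thus
$\|\Pi^\perp G_0\|_F\le2\|E\|_F$, and
\[
\mathcal G_{Q,0}^{(k,\beta)}\le\|Q_0\Pi^\perp\|_F^2
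\le\|Q_0\|_\op\tr(\Pi^\perp Q_0\Pi^\perp)
\le4\gamma^{-1}\|Q_0\|_\op\|E\|_F^2.
\]
If $Q_0=0$ at a limit point of the trajectory, then $G_0=0$ and $E=0$ there. So
$W_0=0$, $F_W=0$ and $\mathcal R_\lambda\ge\log2$. This is impossible once
$\mathcal R_\lambda$ has dropped below $\log2$.
\end{proof}

This verifies, for the regularized risk and at any depth, the coercivity
hypothesis of \cite[Theorem 7.2]{Nys}.

\section{Concluding remarks}\label{sec:conclusion}

In wide networks with standard initialization, the cancellation among the four
sources is present before training and survives it. It occurs because
$T_\ell^{\mathrm{tr}}=X_1$ and $T_\ell^{\mathrm{imb}}=X_2-X_1$, where $X_1$ and
$X_2$ are asymptotically orthogonal. At finite width, an exponentially convergent
unregularized flow almost never aligns a smooth overparametrized layer exactly,
unless its sensitivity becomes scalar.

The results have limits. Theorem~\ref{thm:main} excludes the input layer. It
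concerns a scaling in which the weights move little, as
Proposition~\ref{prop:motion} shows, and we do not determine the source geometry
in mean-field scalings. Theorem~\ref{thm:generic} holds at every scale, but it
excludes ReLU and slow convergence. It also gives no lower bound on the limiting
defect, so it is compatible with approximate alignment from small initialization.
Proposition~\ref{prop:decay} covers only the input layer and cutoffs with
$k+\beta\ge N$.

\end{document}
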